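# Continuous K-Means Monitoring with Random Reporting Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study how to maintain k centers for the evolving readings of n sensors that report through a tree. For the sum of distances, Hua, Lau, Pei and Wu give an approximation factor exponential in the height of the tree. To keep the additive error from unreported changes at O(E), their threshold method may need on the order of nL/E reports, where L is the total distance moved by the readings.

We let each sensor draw its threshold at random. Assume that the readings do not depend on the random choices, and fix ε and the failure probability. In any metric space and on any tree, the centers at each instant then cost at most (20+ε)OPT + E. After initialization, the expected number of reports is O(k(1+log(n/k))L/E). Sensors need no feedback, and each message holds O(k+log n) readings with O(log n) counters each.

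For 2 ≤ k ≤ n/2, we prove two kinds of optimality. Among threshold methods for general metrics, the reporting cost is optimal on every input, averaged over the assignment of trajectories to sensors and up to constant factors in cost and in E. For squared distances, the worst-case reporting cost is optimal up to a constant factor among all protocols.

**Index Terms**—Sensor networks, k-means, k-median, reporting cost, instance optimality

## 1 INTRODUCTION

A wireless sensor spends much of its battery on transmission. A network that watches a mine or a forest should therefore let most sensors stay silent most of the time. The data center must still notice both a slow drift shared by many sensors and a large change at a few of them.

K-means clustering describes the state of such a network compactly. Hua, Lau, Pei and Wu [1] maintain it on a *reading reporting tree*, in which each node clusters what its children send. Their main guarantee [1, Theorem 1] is an approximation factor of $2^{h-2}b^{h-1}$ for the sum of distances. Here h is the height of the tree and b is the factor of the clustering subroutine. All n sensors report at every instant.

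To save reports, they let a sensor stay silent until its reading has moved by Δ. This adds up to 2nΔ to the optimum being approximated [1, Lemma 1 and Theorem 3]. An error budget E thus allows a threshold of only about E/n. If E is comparable to the optimum, a sensor must report whenever it moves by about the mean cluster radius. Coresets remove the exponential dependence on h, but not this limit on Δ.

We show that the typical threshold can be about E/k, with an approximation factor that does not depend on the tree. A cluster of w sensors needs to be located only to within about E/(kw). If thresholds are uniform between 0 and E/k, the smallest threshold in the cluster has about this size. This holds for every w, without knowing the clusters in advance. We make three contributions.

First, we give the *random threshold method*. For readings independent of its random bits, it has factor 20+ε and additive error E at each instant, with any fixed success probability. Its expected reporting cost is O(k(1+log(n/k))L/E) for fixed ε. Compared with [1], the price is randomization and messages of O(k+log n) readings with O(log n) counters each. The messages in [1] hold tk weighted points for fan-out t.

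Second, for 2 ≤ k ≤ n/2, we show that no threshold method for general metrics does better by more than a constant factor on any input. The comparison averages over assignments of trajectories to sensors and allows a constant factor in E.

Third, in the same range of k, we prove worst-case lower bounds. Deterministic threshold methods need Ω(nL/E) reports. Among all protocols, our reporting cost is within a factor O(log(n/k)) of optimal for the sum of distances, and within a constant factor for squared distances.

Table 1 collects the notation.

TABLE 1. Notation.

| Symbol | Meaning |
|---|---|
| $y_p$, $\tilde y_p$ | current and last reported reading of sensor p |
| z | exponent in the objective |
| dsum, OPT | clustering cost and its minimum |
| L | total movement of the readings |
| E | additive error |
| $\lambda_p$, $\tau\lambda_p$ | label and threshold of sensor p |

Section 2 states the problem and discusses earlier work. Section 3 presents the method. Sections 4 and 5 prove the lower bounds, and Section 6 concludes.

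## 2 PROBLEM DEFINITION AND RELATED WORK

### 2.1 Problem Definition

There are n ≥ k sensors. At instant i = 0, 1, …, T, sensor p has a reading $y_p^i$ in a metric space (X, dist). Its sequence of readings is its *trajectory*. Trajectories are arbitrary, but are fixed independently of the random bits of the method. We drop the superscript when the instant is clear.

Fix z ≥ 1. Constants in asymptotic notation may depend on z.

**Definition 1 (K-means):** The cost of C ⊆ X is
$$dsum(C)=\sum_p dist(y_p,C)^z .$$
OPT is its minimum, assumed attained, over sets of at most k points. □

The case z = 1 is the objective of [1], often called k-median. The case z = 2 is the usual k-means objective.

**Definition 2 (Reporting cost):** Every sensor reports at instant 0, as in [1]. The *reporting cost* is the number of pairs (p, i) with i ≥ 1 such that p sends a message at instant i. The *total movement* is
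$$L=\sum_p\sum_{i\ge1}dist(y_p^i,y_p^{i-1}).$$ □

A *reading reporting tree* is any rooted tree whose leaves are the sensors. We do not require it to be balanced.

### 2.2 Related Work

#### 2.2.1 Clustering on Streams and Networks

The hierarchy in [1] comes from Guha et al. [2]. Merging and reducing coresets [3], [4], [5] loses only a factor 1+ε on a balanced tree, with k·poly(log n, 1/ε) points per message when centers are input points. Smaller summaries are known for streams [6], [7]. Costa and Farokhnejad [8] obtain a deterministic factor O(log(n/k)) with a hierarchy that revisits the original points.

Several of these methods have a better factor than ours, but they take the exact points as input. Applied to readings that are stale by Δ, they inherit an error of order nΔ. The distributed algorithms of [9], [10], [11] transmit few points, but send information back to the sites in each computation.

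#### 2.2.2 Monitoring with Thresholds

Thresholds on local changes have been used for aggregates [12], for k-means over moving objects [13], and for tracking a single point [14]. Continuous distributed k-center clustering is studied in [15]. We know of no earlier method without feedback that guarantees approximate k-means in general metrics with typical thresholds beyond O(E/n).

#### 2.2.3 Ideas Used Here

Estimating one sum from terms known to random precisions is the *precision sampling* of Andoni, Krauthgamer and Onak [16], which is related to priority sampling [17]. We need a bound for all center sets at once, and a union bound would depend on the size of X. We avoid it by bounding the cost from below through one parameter per optimal cluster.

Our pruning rule resembles Plesník's rule for priority k-center [18] and the smallest-label rule of Czumaj et al. [19]. Its cluster-by-cluster analysis is in the spirit of Meyerson [20]. The root uses the algorithm of Bajpai et al. [21]. Optimality on every input, averaged over orderings, follows Afshani, Barbay and Chan [22].

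## 3 A RANDOM THRESHOLD METHOD

The parameters are a scale τ ≥ 0, a failure probability δ ∈ (0,1), and ε ∈ {1/2, 1/3, …}. Put
$$K=k+\ln\frac5\delta,\qquad B=\Big\lceil \frac{24\cdot2^zK}{\varepsilon^3}\Big\rceil,\qquad m=\Big\lceil 8^{z+1}\Big(\frac{2B}{\varepsilon^z}+3k+2\ln\frac{10n}\delta\Big)\Big\rceil .$$
The set Λ of *labels* consists of the numbers $x=2^{-j\varepsilon}$, j = 0, 1, …, with $x^z\ge k/n$. Its least element satisfies $\lambda_{\min}^z<2^zk/n$.

The root uses a subroutine for *priority k-center with outliers*. The input is a set of clients in a metric space, each with a positive radius. The task is to choose k client locations C minimizing φ, subject to at most B clients being farther from C than φ times their radius. Let ρ be the approximation factor of the subroutine. Bajpai et al. [21] achieve ρ = 9 in polynomial time, and enumeration gives ρ = 1.

The method has four steps.

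1) Each sensor p draws, once and independently, a uniform $u_p\in(0,1)$. Its label $\lambda_p$ is the least x ∈ Λ with $x^z\ge u_p$. It reports whenever $dist(y_p,\tilde y_p)>\tau\lambda_p$.

2) A message is a set of *items*. An item has a location, a label, and one counter for each element of Λ. Sensor p sends an item with location $\tilde y_p$ and label $\lambda_p$, whose counter for $\lambda_p$ is one and whose other counters are zero. We call p the *owner* of this item. Each node stores the latest message of each child.

3) When a new message arrives, the node takes the union of its stored messages. While more than m items remain, it considers the pairs (a, a′) with label(a′) ≤ label(a)/2 and picks one of least *stretch* dist(a, a′)/label(a). Item a′ then *absorbs* a: the counters of a are added to those of a′, and a is removed. If there is no such pair, the node discards an arbitrary item. The node sends the remaining items to its parent.

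4) The root also performs step 3. Each sensor p is now counted in one item, unless an item was discarded. Let $\hat y_p$ be the location of that item. For each counted sensor, the root creates B+1 clients at $\hat y_p$, with radii
$$r_{p,j}=(\lambda_p^z+j)^{1/z},\qquad j=0,\dots,B.$$
The counters suffice for this. The root runs the subroutine and outputs its centers.

Coinciding clients cause no difficulty. If there are at most k locations, the root outputs them all. Otherwise the optimal φ is positive, and separating the copies by a tiny distance changes ρ arbitrarily little.

**Theorem 1 (Quality – random threshold):** Consider any metric space, any reading reporting tree, and trajectories independent of the $u_p$. At each instant, with probability at least 1−δ, the output C satisfies
$$dsum(C)^{1/z}\le\big(2\rho+2+O(\rho\varepsilon)\big)\,OPT^{1/z}+O(\rho)\,(K/\varepsilon^3)^{1/z}\,\tau .$$
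Every message has at most $m=O(\varepsilon^{-z-3}K+\log n)$ items, each with $O(1+\varepsilon^{-1}\log(n/k))$ counters. □

Appendix A contains the proof. To cover all instants at once, replace δ by δ/(T+1).

For z = 1, rescaling ε gives factor 20+ε in polynomial time, and 4+ε if the root enumerates the k-subsets of its items. For fixed ε and δ, a suitable τ = Θ(E/k) makes the additive error E. The guarantee is purely multiplicative when τ = 0, and more generally at instants when E ≤ ε·OPT.

**Proposition 1 (Cost – random threshold):** For τ > 0, the expected reporting cost is at most
$$\Big(1+\ln\frac nk\Big)\frac L\tau\quad\text{if } z=1,\qquad\qquad \frac z{z-1}\cdot\frac L\tau\quad\text{if } z>1 .$$
An internal node sends a message only when a sensor below it has reported.

*Proof:* Between consecutive reports, sensor p moves more than $\tau\lambda_p$. Since $\lambda_p^z\ge\max\{u_p,k/n\}$, the expectation of $1/\lambda_p$ is at most $\int_0^1\max\{u,k/n\}^{-1/z}du$. This gives both bounds. The last claim follows from step 3. □

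Could a better choice of thresholds, perhaps adapted to each sensor's history, save more? We turn to this question next.

## 4 OPTIMALITY ON EVERY INPUT

**Definition 3 (Threshold method):** In a *threshold method*, each report of a sensor selects a closed ball containing its current reading. The ball may depend on the sensor's identity, its readings so far, and shared random bits. The sensor next reports at the first instant when its reading is outside the ball. The output is an arbitrary function of the instant, the reports so far, and the random bits. □

Both the method of [1, Section 5] and ours are of this kind, up to the treatment of equality.

**Definition 4 (Accuracy):** A protocol is *E-accurate* on a metric space if there is a finite α with the following property. On every input and at each instant, $dsum(C)\le\alpha\cdot OPT+E$ holds with probability at least 2/3. □

Let U consist of a point 0 and all pairs (a, s), where the *direction* a is a positive integer and s > 0. Put |0| = 0 and |(a,s)| = s. Distinct points v, v′ have distance max{|v|, |v′|}. This is an ultrametric.

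Give X×U the maximum of the two coordinate distances, and identify X with X×{0}. Two facts follow directly.

- A ball of radius at least s that contains (y, 0) also contains (y, (a,s)).
- A point is at distance at least s from (y, (a,s)) unless its second coordinate is (a,s).

A method for general metrics must in particular work on X×U. In this section and the next, 2 ≤ k ≤ n/2 and E > 0.

**Lemma 1:** Let a threshold method be E-accurate on X×U. Fix a trajectory γ in X, an instant i, and s with $s^z\ge4E/n$. Let q be the probability that a uniformly random sensor following γ holds a ball of radius less than s at the end of instant i. Then
$$q\ge\tfrac1{50}\min\{1,ks^z/E\}.$$

*Proof:* Put $w=\lfloor 2E/((k-1)s^z)\rfloor+1$. Then (k−1)w ≤ n and $w\le5\max\{1,E/(ks^z)\}$. It suffices to refute q ≤ 1/(10w).

Let all sensors follow γ up to instant i. Choose k−1 disjoint groups of w sensors uniformly at random. Give each group an independent uniform direction $a\in\{1,\dots,100k^2\}$. At instant i+1, move each group to (γ(i), (a,s)) and leave the other sensors in place. Then OPT = 0.

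Call a group *quiet* if all its members hold balls of radius at least s. The expected number of other groups is at most (k−1)wq ≤ (k−1)/10. By Markov's inequality, at least half of the groups are quiet with probability at least 4/5.

Quiet groups do not report, so the output does not depend on their directions. The probability that some center has the second coordinate of some quiet group is therefore at most 1/100. Hence, with probability at least 0.79, the cost is at least $(k-1)ws^z/2>E$. Some fixed input fails with at least this probability, which contradicts accuracy. □

**Theorem 2 (Cost – optimality on every input):** Let 2 ≤ k ≤ n/2, and let 𝒜 be a threshold method that is E-accurate on X×U. Assign any n trajectories in X to the sensors in uniformly random order. With $\tau=8(4E/k)^{1/z}$, the expected reporting cost of the random threshold method is at most $100\cdot2^z$ times that of 𝒜.

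For fixed ε and δ, Theorem 1 shows that this τ gives additive error O(E).

*Proof:* In either method, the reports of a sensor do not depend on the other trajectories. So it suffices to compare the costs for one trajectory γ at a uniformly random sensor.

Put $s_j=2^j(4E/n)^{1/z}$, and let J be the largest j with $s_j^z\le4E/k$. Let $T_{-1}$ be the set of all instants. For j = 0, …, J, build $T_j\subseteq T_{j-1}$ as follows. Start with instant 0 and scan $T_{j-1}$ in order. Add an instant whenever its reading is more than $2s_j$ from the reading at the last instant added. Put
$$W(\gamma)=\frac kE\sum_{j=0}^J(|T_j|-1)\,s_j^z .$$

*The cost of 𝒜.* For $i\in T_0$, let σ(i) be the largest j with $i\in T_j$. *Mark* i if the ball held at the end of instant i has radius less than $s_{\sigma(i)}$.

A *period* runs from one report until just before the next. Consider a period with a marked instant, and take the least j such that $s_j$ exceeds the radius of its ball. All marked instants of the period lie in $T_j$. The period contains at most one element of $T_j$, because consecutive elements have readings more than $2s_j$ apart. Also $0\in T_j$. Thus the marked instants other than 0 lie in distinct periods, and none lies in the first period.

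The reporting cost is therefore at least the number of marked instants other than 0. By Lemma 1, instant i is marked with probability at least $ks_{\sigma(i)}^z/(200E)$. Since $\sum_{j\le\sigma(i)}s_j^z\le2s_{\sigma(i)}^z$, the expected cost of 𝒜 is at least
$$W(\gamma)/400.\tag{1}$$

*The cost of our method.* For an instant i, let $i_j$ be the last element of $T_j$ not after i. The readings at $i_{j-1}$ and $i_j$ are at most $2s_j$ apart. Hence the readings at i and $i_j$ are less than $4s_j$ apart. So $T_j$ cuts γ into $|T_j|$ pieces, each of diameter less than $8s_j$.

A sensor with threshold at least $8s_j$ reports at most once in each piece, and thus at most $|T_j|-1$ times after instant 0. We have $8s_0\le\tau\lambda_p<16s_J$. The probability that $8s_j\le\tau\lambda_p<16s_j$ is at most $(16s_j/\tau)^z=2^zks_j^z/(4E)$. Our expected cost is therefore at most $2^zW(\gamma)/4$. Comparing this with (1) proves the theorem. □

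## 5 WORST-CASE LOWER BOUNDS

**Theorem 3 (Cost – lower bounds):** Let 2 ≤ k ≤ n/2. In each case below, there are inputs with arbitrarily large L on which the expected reporting cost has the stated order.

(a) It is $\Omega(L(k/E)^{1/z})$ for any protocol that is E-accurate on U, even with unlimited feedback to the sensors.

(b) For z = 1, it is $\Omega(k\log(n/k)L/E)$ for any threshold method that is E-accurate on ℝ×U.

(c) It is $\Omega(L(n/E)^{1/z})$ for any deterministic threshold method that is E-accurate on ℝ×U.

*Proof:* (a) Put $s=(2E/(k-1))^{1/z}$. All sensors start at 0, and k−1 of them are movers. At each instant, every mover jumps to (a,s), where a is chosen independently and uniformly from 12k directions not used before. Then OPT = 0, and the movement per instant is (k−1)s.

A mover is *covered* if its reading is a center. An uncovered mover costs at least $s^z$. So with probability at least 2/3, at least half of the movers are covered.

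Now fix the random bits and all readings except the current reading of one mover. All directions for which that mover stays silent lead to the same transcript and output. It is therefore both silent and covered with probability at most 1/12. The expected number of reports per instant is at least (k−1)(1/3−1/12) = (k−1)/4. Some fixed input thus has expected cost at least L/(4s).

(b) Use the notation from the proof of Theorem 2. Let all sensors follow $\gamma(i)=3s_0i$, with T a multiple of $2^J$. Then $T_j$ consists of the multiples of $2^j$, and $J=\lfloor\log_2(n/k)\rfloor$. By (1), the expected cost is at least
$$nW(\gamma)/400=(J+1)kL/(1200E).$$

(c) Put $s=(2E/n)^{1/z}$ and let all sensors follow γ(i) = 3si. Suppose that more than n/2 sensors hold balls of radius at least s at the end of instant i. Consider the input that instead moves these sensors to (γ(i), (a,s)) and leaves the others in place. No sensor reports, so the output is the same for every a. For some a the cost exceeds E while OPT = 0, which is a contradiction.

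Hence at least n/2 sensors hold balls of radius less than s, and they report at the next instant of γ. The cost is at least L/(6s). □

For z > 1, part (a) matches Proposition 1 with $\tau=\Theta((E/k)^{1/z})$. Feedback therefore saves at most a constant factor in the worst case. Table 2 compares the methods for z = 1.

TABLE 2. Guarantees for the sum of distances, with fixed ε and δ.

| Method | Cost of the centers | Reporting cost |
|---|---|---|
| Hierarchical L-search [1] | $2^{h-2}b^{h-1}\,OPT$ | n per instant |
| Fixed threshold [1] | $2^{h-2}b^{h-1}(OPT+E)$ | $O(nL/E)$ |
| Random threshold | $(20+\varepsilon)OPT+E$, with probability 1−δ | $O(k(1+\log(n/k))L/E)$, expected |

## 6 CONCLUSIONS

With random thresholds, a reading reporting tree of any height maintains a constant-factor clustering, up to an additive error. For the sum of distances, the factor n in the reporting cost becomes k(1+log(n/k)).

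The results are asymptotic. We have not optimized the constants or run simulations. It remains open whether the logarithm can be removed for z = 1 by a protocol that has no feedback but is not a threshold method. Readings that react to the published centers also lie outside our analysis.

## APPENDIX A
## PROOF OF THEOREM 1

Fix an instant and an optimal solution. Let its nonempty clusters be $S_\ell$, with centers $c_\ell$, and let $d_p$ be the distance from $y_p$ to its center. None of these depends on the $u_p$. Put
$$F=(OPT/B)^{1/z},\qquad f=\max\{\tau,\varepsilon F\}.$$
If OPT = 0, all $d_p$ vanish, and we read quotients such as $d_p/F$ as 0. Note that $\Pr(\lambda_p\le x)\le x^z$ for all x ≥ 0, with equality for x ∈ Λ.

We use three Chernoff bounds for a sum Y of independent indicators with mean μ.

- (C1) $\Pr(Y\ge\theta)\le e^{-\theta}$ for θ ≥ 8μ.
- (C2) $\Pr(Y\ge(1+\varepsilon)\mu')\le e^{-\varepsilon^2\mu'/3}$ for μ′ ≥ μ.
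- (C3) $\Pr(Y\le\mu-\theta)\le e^{-\theta^2/(2\mu)}$ for θ ≥ 0.

The proof rests on three lemmas. The first is a tail bound, the second concerns the internal nodes, and the third concerns the root.

**Lemma 2:** Let $Z_\ell$ be at most k independent nonnegative variables with $\Pr(Z_\ell>\theta)\le2e^{-\theta/\beta}$ for all θ > 0. With probability at least 1−η, their sum is at most β(3k + 2 ln(1/η)).

*Proof:* Integrating the tail gives $\mathbb E\,e^{Z_\ell/(2\beta)}\le3$. So the sum exceeds θ with probability at most $3^ke^{-\theta/(2\beta)}$. Now use 2 ln 3 < 3. □

**Lemma 3:** With probability at least 1−2δ/5, no item is discarded and $dist(\hat y_p,y_p)\le7f\lambda_p$ for every p.

*Proof:* We bound the numbers of two kinds of exceptional sensors. We then show that any item with another owner can be absorbed with small stretch.

Call p *loose* if $d_p>f\lambda_p/8$ or $\lambda_p<8\lambda_{\min}$. The expected number of loose sensors is at most
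$$8^z\,OPT/f^z+n(8\lambda_{\min})^z\le 8^zB/\varepsilon^z+16^zk\le2\cdot8^zB/\varepsilon^z .$$
By (C1), except with probability δ/5 there are at most $8^{z+1}\cdot2B/\varepsilon^z$ of them.

Fix a node v and a cluster. Let P be the set of sensors of that cluster below v, and put $P(x)=\{q\in P:d_q\le fx\}$. Call p ∈ P *exposed at v* if p is not loose and no $q\in P(\lambda_p/8)$ has $\lambda_q\le\lambda_p/8$. For such p we have $\lambda_p/8\in\Lambda$. Let Z be the number of exposed sensors in P.

Fix θ > 0. Call x ∈ Λ *high* if $x^z|P(x)|\ge\theta/8^{z+1}$, and *low* otherwise. Every low label is smaller than every high label. We treat the two kinds separately, skipping a kind that does not occur.

- Let $x_0$ be the least high label. An exposed p with $\lambda_p/8$ high exists only if no $q\in P(x_0)$ has $\lambda_q\le x_0$. This has probability $(1-x_0^z)^{|P(x_0)|}\le e^{-\theta/8^{z+1}}$.
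- Let $x_1$ be the greatest low label. An exposed p with $\lambda_p/8$ low lies in $P(x_1)$ and has $\lambda_p\le8x_1$. The number of sensors with these two properties has mean at most $8^zx_1^z|P(x_1)|<\theta/8$. By (C1), it reaches θ with probability at most $e^{-\theta}$.

Thus $\Pr(Z>\theta)\le2e^{-\theta/8^{z+1}}$. The variables Z of different clusters are independent, and the nodes have at most 2n distinct sets of descendant sensors. Apply Lemma 2 with η = δ/(10n) and take a union bound. With probability at least 1−2δ/5, every node has at most m sensors below it that are loose or exposed at it. Assume this event.

The stored messages are determined by the labels and the current values $\tilde y_p$. So we may regard them as computed in one bottom-up pass. We show by induction along this pass that nothing is discarded and that every absorption has stretch at most 3f.

Suppose this has held so far, and let v be the current node. Each sensor q below v is counted in an item at v whose label is at most $\lambda_q$. Labels at least halve with each absorption. So the distance from that item to $y_q$ is at most
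$$\tau\lambda_q+3f(\lambda_q+\lambda_q/2+\cdots)\le7f\lambda_q.\tag{2}$$

If v holds more than m items, one of them has an owner p that is neither loose nor exposed. Then some q below v in the same cluster has $d_q\le f\lambda_p/8$ and $\lambda_q\le\lambda_p/8$. The item counting q has label at most $\lambda_p/8$. Its distance from $\tilde y_p$ is at most
$$\tau\lambda_p+d_p+d_q+7f\lambda_q\le\tfrac{17}8f\lambda_p .$$
So step 3 finds a pair of stretch at most 3f. This completes the induction, and (2) at the root proves the lemma. □

**Lemma 4:** With probability at least 1−3δ/5, the following holds simultaneously for all locations $\hat y_p$ with $dist(\hat y_p,y_p)\le7f\lambda_p$. The output C of step 4 satisfies
$$dsum(C)^{1/z}\le2\,OPT^{1/z}+(1+6\varepsilon)B^{1/z}\psi,$$
where $\psi=2^\varepsilon\psi_0$ and $\psi_0=\rho\big(2(1+\varepsilon)F+14f\big)+7f$.

*Proof:* For t ≥ 0, let $N_p(t)$ be the number of integers j ≥ 0 with $u_p+j<t$. It is nondecreasing in t, has mean t, and equals ⌊t⌋ plus an indicator. The Chernoff bounds therefore apply to sums of these variables over distinct sensors.

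*The subroutine finds a small φ.* Put F′ = (1+ε)F. The sum $\sum_pN_p((d_p/F')^z)$ has mean at most B/(1+ε). By (C2), it is at most B except with probability $e^{-\varepsilon^2B/6}\le\delta/5$. Assume that it is.

Form C′ by replacing each $c_\ell$ with the nearest client location. Since $r_{p,j}\ge\lambda_p$,
$$dist(\hat y_p,C')\le2(d_p+7f\,r_{p,j}).$$
This exceeds $(2F'+14f)r_{p,j}$ only if $d_p>F'r_{p,j}$, which implies $u_p+j<(d_p/F')^z$. At most B clients satisfy the last inequality, so the optimal φ is at most 2F′+14f.

For any integer j ≥ 0, call (p, j) *far* if $dist(y_p,C)>\psi_0(\lambda_p^z+j)^{1/z}$. By the guarantee of the subroutine and the triangle inequality, at most B pairs with j ≤ B are far. The far pairs of a sensor form an initial segment in j, which therefore cannot reach j = B. Hence there are at most B far pairs in total.

If f = 0, then $\psi_0=0$, and this already gives dsum(C) = 0. Assume from now on that f > 0.

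*From far pairs to counts.* The expected number of sensors with label $\lambda_{\min}$ is at most $2^zk$. By (C1), there are at most εB of them, except with probability δ/5. Assume this too.

Suppose that $u_p+j<(dist(y_p,C)/\psi)^z$. If $\lambda_p>\lambda_{\min}$, then $\lambda_p^z<2^{\varepsilon z}u_p$, so (p, j) is far. If $\lambda_p=\lambda_{\min}$ and j ≥ 1, then (p, j−1) is far. Therefore
$$\sum_pN_p\big((dist(y_p,C)/\psi)^z\big)\le(1+\varepsilon)B.\tag{3}$$

*From counts to cost.* For s ≥ 0, put $t_p(s)=(\max\{s-d_p,0\}/\psi)^z$, and define
$$M_\ell(s)=\sum_{p\in S_\ell}t_p(s),\qquad Y_\ell(s)=\sum_{p\in S_\ell}N_p(t_p(s)),$$
$$D_\ell=\sup_{s\ge0}\big[(1-\varepsilon)M_\ell(s)-Y_\ell(s)\big].$$
The $D_\ell$ are independent and nonnegative, and their definition does not involve C or the $\hat y_p$. We claim that $\Pr(D_\ell>\theta)\le2e^{-\theta/\beta}$ with $\beta=8/\varepsilon^2$. This is trivial unless θ > β ln 2, so assume that it is.

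The function $M_\ell$ is continuous, nondecreasing and unbounded. For each integer g ≥ 1, choose $s_g$ with $M_\ell(s_g)=g$. Since $Y_\ell$ is nondecreasing and θ > 1, the event $D_\ell>\theta$ implies $Y_\ell(s_g)\le(1-\varepsilon)g-(\theta-1)$ for some g ≥ 1. By (C3), its probability is at most
$$\sum_{g\ge1}e^{-\varepsilon^2g/2-\varepsilon(\theta-1)}\le\frac{2e}{\varepsilon^2}\,e^{-\varepsilon\theta}\le2e^{-\theta/\beta}.$$
The last step uses $(\varepsilon-1/\beta)\theta\ge4/\varepsilon\ge1+2\ln(1/\varepsilon)$. This proves the claim. By Lemma 2, except with probability δ/5,
$$\sum_\ell D_\ell\le24K/\varepsilon^2\le\varepsilon B.$$

Now put $e_\ell=dist(c_\ell,C)$. For $p\in S_\ell$, the triangle inequality gives
$$\max\{e_\ell-d_p,0\}\le dist(y_p,C)\le2d_p+\max\{e_\ell-d_p,0\}.$$
The left inequality and (3) give $\sum_\ell Y_\ell(e_\ell)\le(1+\varepsilon)B$. Hence
$$\sum_\ell M_\ell(e_\ell)\le\frac{1+2\varepsilon}{1-\varepsilon}B\le(1+6\varepsilon)B .$$
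The right inequality and Minkowski's inequality give
$$dsum(C)^{1/z}\le2\,OPT^{1/z}+\psi\Big(\sum_\ell M_\ell(e_\ell)\Big)^{1/z}.$$
The lemma follows. □

**Proof of Theorem 1:** The conclusions of Lemmas 3 and 4 hold together with probability at least 1−δ. From $2^\varepsilon\le1+\varepsilon$, f ≤ εF+τ and ρ ≥ 1, we get
$$\psi\le(1+\varepsilon)\rho\big((2+23\varepsilon)F+21\tau\big).$$
Substitute this into Lemma 4, and use $B^{1/z}F=OPT^{1/z}$ and ε ≤ 1/2. This yields
$$dsum(C)^{1/z}\le(2\rho+2+158\rho\varepsilon)\,OPT^{1/z}+126\rho\,B^{1/z}\tau ,$$
which is the stated bound. The message sizes follow from step 3 and the definitions of m and Λ. □
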